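# Stabilizing the Mean Field: Approximate Nash Equilibria of Mean-Action Stochastic Games at Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field methods treat a single agent as having no effect on the state. At long horizons this can fail, because small effects accumulate. We show that the population's policy can be chosen so that they do not. The setting is a discounted general-sum stochastic game with $N$ agents, $S$ commonly observed states, effective horizon $H$ and a fixed number of actions, in which agents interact only through the population's mean action. For a given initial distribution, we compute a stationary $\varepsilon$-Nash equilibrium in polynomial time whenever $N\ge \varepsilon^{-9}\,\mathrm{polylog}(SH/\varepsilon)$. No smoothness, monotonicity or mixing is assumed, and all agents may have different rewards. For Lipschitz rewards the exponent $9$ improves to $4$, and to $3$ if a public random signal is also available. Under the PCP-for-PPAD hypothesis, every exponent below $3$ is PPAD-hard. The method lowers the entropy of the state distribution, by small policy changes, until no agent can move that distribution in her favor.

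## 1. Introduction

Multi-agent reinforcement learning (MARL) looks for policies from which no agent wants to deviate. In general-sum stochastic games, stationary policies of this kind are PPAD-hard to approximate even for two agents (Daskalakis et al., 2023; see also Jin et al., 2023).

Yang et al. (2018) proposed to exploit the size of the population by letting each agent respond to a mean action. Their convergence theorem nevertheless keeps the hypothesis of Nash $Q$-learning (Hu & Wellman, 2003): every stage game met during training must have a global optimum or a saddle point. It leaves open whether a large population, by itself, makes equilibrium tractable.

There is a standard reason to hope so. One agent barely affects the next state, so she may as well maximize her immediate reward, and the game splits into one-shot games. But her effects add up over the effective horizon $H=1/(1-\gamma)$. Suppose that the probability of moving to a rewarding absorbing state equals the fraction of agents taking a costly action. In the mean field limit nobody takes it. With $N$ agents and $H\gg N$, anyone gains a constant amount by taking it alone. Arguments that bound one-step influence therefore need a population that is large compared with the horizon.

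In this paper, we show that a population polylogarithmic in the horizon and in the number of states is enough. We consider games with a common state, whose transitions depend arbitrarily on the population's mean action. Our main tool perturbs a given policy slightly, so that no single agent can change the discounted state distribution by more than $\varepsilon$ (Theorem 1).

When rewards also depend on other agents only through their mean action, this gives stationary $\varepsilon$-Nash equilibria, for a given initial distribution, in polynomial time (Theorem 2). For a fixed number of actions and a fixed Lipschitz constant, the following populations suffice.

| Rewards | Public signal | Number of agents |
|---|---|---|
| arbitrary | no | $\varepsilon^{-9}\,\mathrm{polylog}(SH/\varepsilon)$ |
| Lipschitz | no | $\varepsilon^{-4}\,\mathrm{polylog}(SH/\varepsilon)$ |
| Lipschitz | yes | $\varepsilon^{-3}\,\mathrm{polylog}(SH/\varepsilon)$ |

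The algorithm is centralized. For Lipschitz rewards it can be run from a simulator, with a number of samples logarithmic in $N$ (Corollary 1). Finally, we prove PPAD-hardness when $N$ is a small constant times $\varepsilon^{-3}$ (Theorem 3). This is unconditional for equilibria from every initial state, and uses PCP-for-PPAD for a given initial distribution.

## 2. Preliminary

### 2.1 Stochastic Game

There are $N$ agents, a set $\mathcal S$ of $S\ge2$ states observed by all, and a common set $\mathcal A$ of $D\ge2$ actions. Write $e_a$ for the one-hot vector of action $a$. A joint action has *histogram* $n=\sum_j e_{a^j}$ and *mean action* $\bar a=n/N$. The mean action of the agents other than $j$ is $\bar a^j=(n-e_{a^j})/(N-1)$.

The next state is drawn from $p(\cdot\mid s,\bar a)$, and agent $j$ receives $r^j(s,a^j,\bar a^j)\in[0,1]$. We never assume any regularity of $p$. The rewards are *$L$-Lipschitz* if each $r^j(s,a,\cdot)$ is $L$-Lipschitz in the $\ell_1$ norm.

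Fix a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. A joint policy $\pi$ has values and *occupancy measure*
$$v^j(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r^j_t,\qquad d_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s).$$

A *profile* is a list of mixed actions, one per agent, played independently. A *stationary* joint policy assigns a profile $\pi(s)$ to each state. We write $P_\pi$ for its transition matrix.

The game is given by rational tables indexed by histograms, with $\gamma$ in binary. Polynomial time refers to this input and to the binary lengths of the accuracy parameters, which are rational. Expectations under a profile are computable in polynomial time, by adding one agent at a time to the histogram.

### 2.2 Nash Equilibrium and Intrusions

A joint policy $\pi$ is an *$\varepsilon$-Nash equilibrium* if
$$v^j(\rho,\pi^{-j})\le v^j(\pi)+\varepsilon$$
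for every agent $j$ and every history-dependent policy $\rho$.

We sometimes allow a *public signal*. It is drawn afresh at each step from a finite distribution depending only on the state. Everyone sees it, including a deviator. A stationary policy then assigns a profile to each state and signal.

Two profiles are *adjacent* if they differ for at most one agent. Two stationary joint policies are adjacent if their profiles are adjacent in every state. The agent concerned may depend on the state.

An *intruder* on $\pi$ may, at each step, pick one agent and dictate her action. Let $\mathcal D(\pi)$ be the set of occupancy measures that a history-dependent intruder can produce. It contains $d_\pi$ and the occupancy measure of every unilateral deviation.

The intruder faces a finite discounted Markov decision process. Hence $\mathcal D(\pi)$ is the convex hull of the occupancy measures of deterministic stationary intrusions, and a linear function can be maximized over these in polynomial time (Puterman, 1994, Section 6.9). Each such intrusion is a joint policy adjacent to $\pi$.

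We write $\mathrm{Ent}$ for entropy, $\mathrm{KL}$ for relative entropy, and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$.

## 3. Stabilized Mean Field MARL

Suppose that an agent can change the occupancy measure. If the change makes the state more predictable, we let the population imitate it. If it makes the state less predictable, we let the population resist it. Entropy is bounded, so this process must end. We first show that imitation and resistance need only small changes in individual policies.

### 3.1 Committee Approximation

Fix $\delta\in(0,1]$ and an integer $\ell\ge1$. Put
$$\tau=2^{1-\ell},\qquad m=\lceil 24D^2\ell/\delta^2\rceil,\qquad K=\ell m+1. \tag{1}$$

Let $\psi$ be a mixed action. A *fresh committee* in a profile $x$ is a set $C$ of $K$ agents who all play
$$\phi=(1-\delta)\psi+\delta\mathbf 1/D.$$
To *commit* it to $Y\in\mathcal A^C$ is to make each $i\in C$ play $(1-\delta)\psi+\delta e_{Y_i}$. Call the resulting profile $x[Y]$.

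Let $F$ be any function from histograms to $[0,1]$. Extend it to lists of vectors in $\mathbb R^D$ by
$$F(x)=\sum_{a^1,\dots,a^N}F\Big(\sum_i e_{a^i}\Big)\prod_i x^i(a^i).$$
This extension is multilinear and symmetric in the agents. On profiles it is the expectation of $F$. The *gain* of the committee is
$$\Gamma=\max_Y F(x[Y])-F(x).$$
It lies in $[0,1]$, because $F(x)$ is the average of $F(x[Y])$ over $Y$.

**Lemma 1.** *If $x$ has a fresh committee with gain $\Gamma$, then every profile $y$ adjacent to $x$ satisfies $|F(y)-F(x)|\le\Gamma+\tau$.*

*Proof.* Let $y$ agree with $x$ except at agent $j$. Choose disjoint blocks $B_1,\dots,B_\ell\subseteq C\setminus\{j\}$ of size $m$. Commit their members to independent uniform actions $Y_i$. For $z\in\mathbb R^D$, let $\Phi(z)$ be the resulting value of $F$ when agent $j$'s entry is replaced by $z$. Thus $\Phi$ is a random linear function.

Set $z_1=y^j-x^j$, and $z_k=\phi-x^j$ for $k\ge2$. Each $z_k$ has entries in $[-1,1]$ that sum to zero. Define
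$$h_k=\frac{D}{\delta m}\sum_{i\in B_k}z_k(Y_i),\qquad w_k=h_1\cdots h_k,\qquad w_0=1.$$
For each $i\in B_k$,
$$\mathbb E\Big[\frac D\delta\, z_k(Y_i)\big((1-\delta)\psi+\delta e_{Y_i}\big)\Big]=z_k. \tag{2}$$

Condition on the commitments outside $B_k$. By (2), the expectation of $h_k\Phi(\phi)$ is an average of values of $F$ in which $j$ has entry $\phi$, one member of $B_k$ has entry $z_k$, and the other members have entry $\phi$. By symmetry we may exchange $j$ with that member. Therefore
$$\mathbb E[w_{k-1}\Phi(z_k)]=\mathbb E[w_k\Phi(\phi)]=\mathbb E[w_k\Phi(x^j)]+\mathbb E[w_k\Phi(z_{k+1})].$$
Sum over $k$, and put $w=w_1+\dots+w_\ell$. This gives
$$F(y)-F(x)=\mathbb E[w\,\Phi(x^j)]+\mathbb E[w_\ell\,\Phi(z_{\ell+1})]. \tag{3}$$

The $h_k$ are independent and centered, and $\mathbb Eh_k^2\le D^2/(\delta^2m)\le1/4$. Hence $\mathbb Ew=0$, $\|w_k\|_2\le2^{-k}$ and $\|w\|_2\le1$. Since $z_{\ell+1}$ is a difference of mixed actions, $|\Phi(z_{\ell+1})|\le1$. So the last term of (3) has absolute value at most $2^{-\ell}$.

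For the first term, let $G=F(x)+\Gamma-\Phi(x^j)$. The value $\Phi(x^j)$ is an average of values $F(x[Y])$. So $0\le G\le1$ and $\mathbb EG=\Gamma$, and the first term equals $-\mathbb E[wG]$.

Let $E$ be the event that $|h_k|\le1/2$ for all $k$. On $E$ we have $|w|\le1$. Hoeffding's inequality gives
$$\mathbb P(E^c)\le2\ell\exp\Big(-\frac{m\delta^2}{8D^2}\Big)\le2\ell e^{-3\ell}\le4^{-\ell}.$$
By Cauchy–Schwarz,
$$|\mathbb E[wG]|\le\mathbb EG+\|w\|_2\sqrt{\mathbb P(E^c)}\le\Gamma+2^{-\ell}.\qquad\square$$

The lemma bounds the harm one agent can do, as well as the good, by the *improvement* available to a committee. Its remainder is exponentially small in $\ell$, which is why the horizon will enter only through a logarithm.

### 3.2 Implementation

For $\varepsilon\in(0,1/2]$, set
$$\eta=\frac{\varepsilon^2}{32},\qquad R=\Big\lceil\log_2\frac S\eta\Big\rceil,\qquad \ell=\Big\lceil\log_2\frac{48HR}{\varepsilon^2}\Big\rceil,\qquad T=\Big\lfloor\frac{4\ln S}{\varepsilon^2}\Big\rfloor+1.$$
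Take $\tau$ and $K$ from (1), and let $M=(T\ell+1)K$. Then $3\tau RH\le\varepsilon^2/8$, and
$$M=O\Big(\frac{B}{\delta^2\varepsilon^2}\Big),\qquad\text{where}\quad B=D^2\ln(2S)\,\ln^3\frac{2H\ln(2S)}{\varepsilon}. \tag{4}$$

The algorithm uses the following subroutine within each state.

> **Protect$(x,y,F)$.** The profile $x$ has disjoint fresh committees $C_0,\dots,C_\ell$, and $y$ is adjacent to $x$. Set $x_0=x$. For $t=0,1,\dots$:
>
> 1. Compute the gain $\Gamma_t$ of $C_t$ in $x_t$.
> 2. If $F(x_t)-\Gamma_t\ge F(y)-2\tau$, return $x_t$.
> 3. Otherwise commit $C_t$ to a maximizing $Y$, and call the result $x_{t+1}$.

The main routine takes a stationary joint policy $x$ and *tests* $f^1,\dots,f^N:\mathcal S\to[0,1]$. In each state it needs $M$ agents with a common mixed action.

> **Stabilize$(x,f^1,\dots,f^N)$.** In each state, turn these $M$ agents into $T\ell+1$ fresh committees. Call the resulting policy $\pi$, and set $\sigma=\pi$. Repeat:
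>
> 1. Let $q=(1-\eta)d_\sigma+\eta\mathbf 1/S$. Round $-\ln q$, with error at most $\eta$, to a rational cost $c:\mathcal S\to[0,R]$.
> 2. Compute its value $W=(1-\gamma)(I-\gamma P_\sigma)^{-1}c$. Put $F_s(n)=1-R^{-1}\sum_{s'}p(s'\mid s,n/N)\,W(s')$.
> 3. In every state, replace $\pi(s)$ by Protect$(\pi(s),\sigma(s),F_s)$, using committees that are still fresh.
> 4. If $\langle f^j,d-d_\pi\rangle\le\varepsilon$ for all $j$ and all $d\in\mathcal D(\pi)$, return $\pi$.
> 5. Otherwise take a deterministic stationary intrusion $\sigma'$ that violates this condition. Replace $\sigma$ by whichever of $\pi$ and $\sigma'$ has occupancy measure farther from $q$ in total variation.

The policy $\sigma$ is a benchmark and is never returned. At the start of every round it is adjacent to $\pi$.

### 3.3 Proof of Convergence

Stabilization needs one assumption on the starting policy.

**Assumption 1.** *In each state $s$, some $M$ agents have the same mixed action $\psi_s$ in $x(s)$. We call them the reserve at $s$.*

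Every deterministic joint policy satisfies it when $N\ge DM$.

**Lemma 2.** *Protect commits at most $\ell$ committees. Every profile $y'$ adjacent to its output satisfies $F(y')\ge F(y)-3\tau$.*

*Proof.* Let $g_t=F(x_t)-F(y)+2\tau$. The routine stops when $\Gamma_t\le g_t$. Otherwise $g_{t+1}=g_t+\Gamma_t>2g_t$.

By Lemma 1, $F(y)\le F(x_0)+\Gamma_0+\tau$. So if the routine reaches $t=1$, then $g_1\ge\tau$. If it reaches $t=\ell$, then $g_\ell\ge2^{\ell-1}\tau=1\ge\Gamma_\ell$, and it stops.

On stopping, $C_t$ is still fresh. Lemma 1 gives $F(y')\ge F(x_t)-\Gamma_t-\tau\ge F(y)-3\tau$. $\square$

**Theorem 1 (Stabilization).** *Under Assumption 1, there is a stationary joint policy $\pi$ such that:*

1. *in each state, $\pi$ agrees with $x$ outside the reserve, and changes each reserve agent's mixed action by at most $\delta$ in total variation;*
2. *$\|d-d_\pi\|_{\rm TV}\le\varepsilon$ for every $d\in\mathcal D(\pi)$.*

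*Given rational $x$ and tests $f^j$, Stabilize finds in polynomial time a policy with property 1 such that $\langle f^j,d-d_\pi\rangle\le\varepsilon$ for all $j$ and all $d\in\mathcal D(\pi)$.*

*Proof.* Property 1 holds throughout the algorithm. By Lemma 2, each of the first $T$ rounds starts with at least $\ell+1$ fresh committees in every state.

Consider such a round. Let $\sigma$ be its benchmark, and let $\rho$ be any stationary joint policy adjacent to the updated $\pi$. Since $0\le W\le R$, each $F_s$ takes values in $[0,1]$. Lemma 2 gives $P_\rho W\le P_\sigma W+3\tau R$ in every state. Hence
$$(1-\gamma)c+\gamma P_\rho W\le W+3\tau R.$$
Iterating this inequality and averaging over $\mu$ yields
$$\langle c,d_\rho\rangle\le\langle c,d_\sigma\rangle+3\tau RH. \tag{5}$$

For any distribution $d$ we have $\langle-\ln q,d\rangle=\mathrm{Ent}(d)+\mathrm{KL}(d\,\|\,q)$. Also $\mathrm{KL}(d_\sigma\|q)\le-\ln(1-\eta)\le2\eta$. Rounding costs at most $\eta$ on each side of (5). Therefore
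$$\mathrm{Ent}(d_\rho)+\mathrm{KL}(d_\rho\|q)\le\mathrm{Ent}(d_\sigma)+4\eta+3\tau RH\le\mathrm{Ent}(d_\sigma)+\frac{\varepsilon^2}4. \tag{6}$$

Suppose the round does not return. Then $\|d_{\sigma'}-d_\pi\|_{\rm TV}>\varepsilon$. So the new benchmark $\rho\in\{\pi,\sigma'\}$ satisfies $\|d_\rho-q\|_{\rm TV}>\varepsilon/2$. By Pinsker's inequality, $\mathrm{KL}(d_\rho\|q)>\varepsilon^2/2$. Now (6) gives
$$\mathrm{Ent}(d_\rho)<\mathrm{Ent}(d_\sigma)-\varepsilon^2/4.$$
Entropy lies in $[0,\ln S]$, so the algorithm returns within $T$ rounds.

To obtain property 2, use it as the stopping condition in step 4. By convexity, if it fails then it fails for a deterministic stationary intrusion. The same argument applies.

For the running time, note that $T\ell\le M\le N$. The value $F(x[Y])$ depends only on the histogram of $Y$, so gains can be computed by enumeration. Steps 1 and 2 solve linear systems, and step 4 solves $N$ linear programs. Every mixed action used is one from $x$, a fresh one, a committed one or a pure one. So bit lengths do not grow from round to round. $\square$

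We will apply Theorem 1 to equilibria of the one-shot games defined by the immediate rewards. Two known facts provide these. They are credited in Section 4 and proved in Appendix A.

**Lemma 3.** *Let agent $j$'s payoff $u^j(a,n)$ depend on her action and on the histogram of the others. Suppose it changes by at most $\lambda$ when one other agent switches action. Then a pure $(D+1)\lambda$-equilibrium exists and can be found in polynomial time.*

**Lemma 4.** *Suppose that $k$ agents each play every action with probability at least $\xi/D$. Then switching the action of one further agent changes the law of the histogram by at most $\sqrt{D/(2\xi(k+1))}$ in total variation.*

**Theorem 2 (Nash equilibrium).** *There is an absolute constant $C$ with the following property. Take any game of Section 2.1, any initial distribution $\mu$ and any $\varepsilon\in(0,1/2]$, and define $B$ by (4). A stationary $\varepsilon$-Nash equilibrium for $\mu$ can be computed in polynomial time in each of these cases:*

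- *(a) the rewards are arbitrary and $N\ge CDB^2/\varepsilon^9$;*
- *(b) the rewards are $L$-Lipschitz and $N\ge C(D+L)B/\varepsilon^4$;*
- *(c) the rewards are $L$-Lipschitz, a public signal is allowed, and $N\ge C(D+L)B/\varepsilon^3$.*

*Proof.* It suffices to obtain error $6\varepsilon$. In each case we build a policy $x$ satisfying Assumption 1. We let $f^j(s)$ be agent $j$'s best expected immediate reward against $x(s)$, and we let $\pi$ be the output of Stabilize.

*The policy $x$ in case (a).* Take $\delta=\varepsilon$. The hypothesis gives $N\ge DM^2/\varepsilon$. So $\lambda=\sqrt{D/(\varepsilon N)}$ is at most $1/M$.

Let an agent who *intends* action $a$ play $(1-\varepsilon)e_a+\varepsilon\mathbf 1/D$. By Lemma 4, switching one agent's intention changes the others' expected rewards by at most $\lambda$. Apply Lemma 3 to the intentions in each state, and let $x(s)$ be the resulting mixed profile. Since $M\ge(D+1)/\varepsilon$, its one-shot regret is at most $(D+1)\lambda+\varepsilon\le2\varepsilon$. Choose the reserve among agents with the same intention.

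Lemma 4 also bounds by $\lambda$ the effect of switching a reserve agent, whatever the rest of the reserve plays. Indeed, each agent faces at least $N-M-1\ge N/2-1$ agents outside the reserve.

*The policy $x$ in case (b).* Take $\delta=\varepsilon$ and $\lambda=2L/(N-1)$. The hypothesis gives $N\ge DM$ and $\lambda\le1/M$. Lemma 3 provides a pure $x(s)$ with one-shot regret at most $\varepsilon$.

*The bound in cases (a) and (b).* Passing from $x$ to $\pi$ moves $M$ agents by at most $\delta$ each. This changes the expected reward of any action of any agent by at most $M\delta\lambda\le\varepsilon$. Her own mixed action changes by at most $\varepsilon$. Hence
$$v^j(\pi)\ge\langle f^j,d_\pi\rangle-4\varepsilon.$$
A deviation by agent $j$ has some occupancy measure $d\in\mathcal D(\pi)$. Its value is at most
$$\langle f^j,d\rangle+\varepsilon\le\langle f^j,d_\pi\rangle+2\varepsilon.$$

*Case (c).* Take $\delta=1$ and $\lambda=2L/(N-1)$. Now $N\ge DM/\varepsilon$ and $M\lambda\le\varepsilon$. Let $x$ be as in case (b). Choose the reserve inside a set $G_s$ of at least $N/D$ agents with the same action in $x(s)$.

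The signal is a uniformly random cyclic shift of $G_s$. Each member of $G_s$ plays the mixed action that $\pi$ assigns to her image. This leaves the law of the histogram unchanged, and a deviation still amounts to an intrusion on $\pi$.

Given the signal, at most $M$ agents depart from $x(s)$. This changes the expected reward of any action by at most $M\lambda\le\varepsilon$. Each agent is among them with probability at most $DM/N\le\varepsilon$. So both displayed bounds hold again. $\square$

**Corollary 1 (Learning).** *Fix $D$, and assume case (b) with $\mu$, $\gamma$ and $L$ known. Suppose that a simulator samples the next state and the rewards for any chosen state and joint action. Then $\mathrm{poly}(S,H,L,1/\varepsilon)\log(N/\zeta)$ calls suffice to find a stationary $O(\varepsilon)$-Nash equilibrium with probability at least $1-\zeta$.*

The proof is in Appendix C.

**Neighborhood rewards.** Theorem 1 makes no assumption on rewards. Suppose that each $r^j$ is instead $L$-Lipschitz in the mean action of an arbitrary neighborhood of $j$, the statistic used by Yang et al. Transitions still depend on $\bar a$. Passing from $x$ to $\pi$ then changes expected rewards by at most $2L\delta$. So any one-shot $\alpha$-equilibria satisfying Assumption 1 yield a stationary $(\alpha+\varepsilon+\delta+4L\delta)$-Nash equilibrium, by the same two bounds.

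**Short horizons.** For fixed $D$ and $\gamma$, stabilization is unnecessary. Use the policy $x$ of case (a) with noise level $\xi$ in place of $\varepsilon$, and put $\lambda=\sqrt{D/(\xi N)}$. An intrusion changes each transition by at most $\lambda$, and hence the occupancy measure by at most $H\lambda$. So $x$ has error at most $\xi+(D+1+H)\lambda$ from every initial state. For $\xi$ of order $N^{-1/3}$, this is $O(N^{-1/3})$.

## 4. Related Work

Yang et al. (2018) introduced mean field $Q$-learning and mean field actor-critic. Their convergence analysis assumes homogeneous agents, a contractive Boltzmann response, and the stage game condition of Hu & Wellman (2003). Theorem 2 needs none of these. It does require transitions to depend on the population's mean action, and it concerns a different algorithm.

The closest earlier idea is that noise makes individuals negligible (Green, 1980; Sabourian, 1990; Fudenberg et al., 1998; Al-Najjar & Smorodinsky, 2000). Sugaya & Wolitzky (2026) show that play in noisy repeated games is nearly myopic when $(1-\gamma)N$ is large compared with the information in the signals. D'Andrea & Light (2026) obtain $O(1/N)$-approximate Markov coarse correlated equilibria for aggregative transitions with $O(1/N)$ individual influence, at a fixed discount factor. Our short-horizon bound follows this line of reasoning. Theorem 1 instead chooses the perturbation as a function of the transition kernel, which allows $H$ to be exponential in a power of $N$.

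Mean field games give each agent a private state. There, Yardim et al. (2024) show that the limiting equilibrium can need a population exponential in the horizon to be accurate, and can be PPAD-hard to compute. Their model differs from ours, and our results do not cover private states.

Our one-shot games are anonymous games. Lemma 3 is a version of results of Daskalakis & Papadimitriou (2007) and Azrieli & Shmaya (2013). Combining it with smoothing, as in Lemma 4, is due to Goldberg & Turchetta (2017) and Cheng et al. (2017). Backward induction with a one-shot solver gives nonstationary equilibria, but it takes at least order $H$ stages.

The termination proof is an entropy decrement argument, in the spirit of Tao (2016). The intrinsic cost $-\ln q(s)$ appears in surprise-minimizing reinforcement learning (Berseth et al., 2021). To our knowledge, Lemma 1 and the use of entropy minimization to remove individual influence are new.

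## 5. Hard Instances

We examine the limits of our bounds in three constructed environments. Each has actions $\{0,1\}$, and $n$ now denotes the number of agents playing $1$.

### 5.1 The Circuit Game

**Environment.** A Pure-Circuit instance asks for values in $\{0,1,\bot\}$ for a set of variables. Each variable is an output of exactly one gate, and there are two kinds of gate.

- A NAND gate outputs $0$ if both inputs are $1$, and outputs $1$ if either input is $0$.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete (Deligkas et al., 2024). By *PCP-for-PPAD* we mean that, for some $\beta>0$, it remains PPAD-hard when a $\beta$ fraction of the gates may be violated. This is equivalent to the generalized circuit formulation (Deligkas et al., 2026, Theorem 2.2), for which a recent preprint gives a proof (OpenAI, 2026). We keep it as an explicit hypothesis.

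We encode a circuit with about $N^{2/3}$ active agents. The transitions oscillate as $n$ varies on the scale $N^{1/3}$, so each agent has influence of order $N^{-1/3}$. To hide this influence, the other agents would have to randomize more than they can afford. Appendix B gives the construction and the proof.

**Results.**

**Theorem 3.** *There are absolute constants $c>0$ and $N_0$ such that the following holds for each $N\ge N_0$. Consider games with two actions, $\gamma=1/2$, and rewards independent of the mean action. It is PPAD-hard to find a stationary policy, with or without a finite public signal, that is a $cN^{-1/3}$-Nash equilibrium from every initial state. Under PCP-for-PPAD, the same holds for a given initial distribution. The reduction runs in time polynomial in $N$ and the circuit size.*

We may take $N$ comparable to $S$, so polylogarithmic factors do not affect the exponent. Under PCP-for-PPAD, the exponent $3$ in Theorem 2(c) is therefore optimal unless PPAD has polynomial-time algorithms. For equilibria from every initial state at $\gamma=1/2$, Theorem 3 matches the short-horizon bound up to a constant factor.

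### 5.2 The Veto Game

**Environment.** There are two states. The game leaves the initial state, for good, exactly when everybody plays $0$. The policy $x$ has everybody play $0$.

**Results.** Let $\delta\le1/2$. Under any $\pi$ that moves each agent by at most $\delta$, the exit probability is at least $(1-\delta)^N\ge4^{-\delta N}$. If $H\ge1+4^{\delta N}$, the initial state therefore has occupancy at most $1/2$. One agent raises this to $1$ by always playing $1$. So for $\varepsilon<1/2$, the conclusion of Theorem 1 requires $N=\Omega(\delta^{-1}\log H)$ in general.

### 5.3 The Recording Game

**Environment.** The state records the counts $n_t$ in the first $k=16N$ steps, and then stays fixed. Take $H=4k$. Then $\gamma^k\ge3/4$ and $\ln S=O(N\ln N)$.

**Results.** Fix any stationary $\pi$. Let $m_t$ be the expected number of agents among $2,\dots,N$ who play $1$ in state $s_t$. The sum $Z=\sum_t(n_t-m_t)$ is a function of the final state.

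If agent $1$ always plays $a\in\{0,1\}$, then $Z-ak$ is a martingale sum with variance at most $kN/4$. By Chebyshev's inequality, $|Z-ak|<k/2$ with probability at least $15/16$. The occupancy measures for $a=0$ and $a=1$ are thus at distance at least $\frac34\cdot\frac78$. One of them is more than $0.3$ from $d_\pi$. So for $\varepsilon\le0.3$, the conclusion of Theorem 1 can fail with $N$ of order $\log S/\log\log S$, even when $H=O(N)$.

## 6. Conclusions

In stochastic games driven by the population's mean action, a small perturbation of the policy makes every agent negligible over the whole horizon. As a result, stationary $\varepsilon$-Nash equilibria for a given initial distribution can be computed in polynomial time once $N\ge\mathrm{poly}(D,1/\varepsilon,\log S,\log H)$.

Several questions remain open. Theorem 2 gives an equilibrium from every initial state if it is applied with uniform $\mu$ and accuracy $\varepsilon/S$, but this needs a population polynomial in $S$. Without a public signal, there is a gap between the exponents $3$ and $4$ for Lipschitz rewards. We also do not know a decentralized learning rule with the same guarantee.

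## A. Proofs of the one-shot lemmas

*Proof of Lemma 3.* Each $u^j(a,\cdot)$ is $(\lambda/2)$-Lipschitz in $\ell_1$. Extend it to $\mathbb R^D$ with the same constant. On the simplex of total mass $N$, apply Kakutani's theorem to
$$n\mapsto\sum_j\mathrm{conv}\{e_a:a\in\arg\max_b u^j(b,n)\}.$$
This gives $n^*=\sum_jy^j$, where each $y^j$ is supported on best responses to $n^*$.

By integrality of flows, we can choose $a^j$ in the support of $y^j$ so that $n=\sum_je_{a^j}$ is within $1$ of $n^*$ in each coordinate. Then $\|n-e_{a^j}-n^*\|_1\le D+1$. So each agent's regret is at most $(D+1)\lambda$.

To find such a profile, enumerate the histograms $n$. Allow agent $j$ to take action $a$ if $n_a\ge1$ and $a$ is a $(D+1)\lambda$-best response to $n-e_a$. A maximum flow decides whether the agents can be given allowed actions with histogram $n$. $\square$

*Proof of Lemma 4.* Let the switch be from $a$ to $b$. Each of the $k$ agents can be simulated as follows. With probability $2\xi/D$ she tosses a fair coin between $a$ and $b$. Otherwise she draws from a residual distribution.

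Condition on which agents toss, say $i$ of them, and on all other draws. The switch then shifts a $\mathrm{Bin}(i,1/2)$ variable by one. The total variation distance is the largest atom of that law, which is at most $(i+1)^{-1/2}$. Since $i\sim\mathrm{Bin}(k,2\xi/D)$, we have $\mathbb E[1/(i+1)]\le D/(2\xi(k+1))$. Jensen's inequality finishes the proof. $\square$

## B. Proof of Theorem 3

Let $k$ be a large absolute constant, fixed below, and let $N_0$ be large in terms of $k$. Constants in $O(\cdot)$ do not depend on $k$, while those in $O_k(\cdot)$ may. We use rewards in $[-1,1]$. Rescaling them to $[0,1]$ changes $c$ by a factor of $2$.

**Parameters.** Choose a multiple $J$ of $2k^2$ with $N^{2/3}\le J\le2N^{2/3}$. Put
$$\kappa=k^{-2},\qquad P=k^2\lceil\sqrt J\rceil,\qquad\theta=\frac{\kappa}{2kP}.$$
For $i\in[k]$, define the triangle wave $\Lambda_i(n)=\mathrm{dist}(n/P+i/k,\,2\mathbb Z)\in[0,1]$. Its slopes are $\pm1/P$. All corners lie in $(P/k)\mathbb Z$, and each point of this grid is a corner of exactly one wave.

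Give each variable $w$ a function $g_w:\mathbb R\to[0,1]$. It is continuous, linear on one interval, and constant on either side.

- For the output of a NAND gate, it falls from $1$ to $0$ on $[0.55,0.9]$.
- For the two outputs of a PURIFY gate, it rises from $0$ to $1$ on $[0.1,0.5]$ and on $[0.5,0.9]$, respectively.

Each $g_w$ is $3$-Lipschitz.

**States and transitions.** There is a state $(w,h)$ for each variable $w$ and each $h\in[k]$. There are also absorbing states $U_0,U_1,\dots,U_k$. From $(w,h)$, one of two moves occurs.

- With probability $1-\kappa$: go to $U_h$ with probability $g_w(2n/J)$, and otherwise to $U_0$.
- With probability $\kappa$: choose a uniform input $u$ of the gate of $w$, and a uniform $i\in[k]$. Go to $(u,i)$ with probability $\Lambda_i(n)$, and otherwise to $U_0$.

**Rewards.** There are $J$ *active* agents, divided equally among the types $(i,b,t)\in[k]\times\{\pm1\}\times[k]$. An agent of type $(i,b,t)$ receives $b$ at each step in $U_i$. She pays $\theta t/k$ for playing $1$ in a non-absorbing state. The other agents are *passive*, and pay $1$ for playing $1$ in a non-absorbing state. All other rewards are zero.

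**Decoding.** Take a stationary $cN^{-1/3}$-equilibrium. Let $X_{w,h}$ be the expectation of $g_w(2n/J)$ in state $(w,h)$, averaged over the signal. Let $X_w$ be its average over $h$. Assign $w$ the value $0$ if $X_w\le0.1$, the value $1$ if $X_w\ge0.9$, and $\bot$ otherwise.

For a fixed $w$, let $Y_i$ be the average of $X_{u,i}$ over the inputs $u$ of its gate. Let $Y$ be the average of the $Y_i$, which is also the average of $X_u$ over these inputs. By the choice of the $g_w$, a gate is satisfied whenever each of its outputs obeys
$$|X_w-g_w(Y)|\le0.1. \tag{7}$$

**Good pairs.** An agent's *regret* at a state and signal is her largest $Q$-value there minus the $Q$-value of her mixed action. She can deviate in the first step alone, so her expected regret at the start is at most $cN^{-1/3}$.

Call a non-absorbing state and a signal a *good pair* if the passive regrets sum to at most $J/k$ and the active regrets average at most $\theta/k^2$. By Markov's inequality, the initial pair is bad with probability at most
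$$cN^{-1/3}\big(Nk/J+k^2/\theta\big)=O_k(c). \tag{8}$$

**Play at a good pair.** Fix a good pair with state $(w,h)$. For a passive agent, playing $1$ lowers the $Q$-value by at least $\frac12-\frac{\kappa}{2P}\ge\frac14$. So the passive agents contribute at most $4J/k$ to $\mathbb En$. Hence $\mathrm{Var}(n)\le\mathbb En\le2J$.

For all but at most one $i$, the wave $\Lambda_i$ is affine within distance $P/(2k)$ of $\mathbb En$. Write its slope there as $s_i/P$, with $s_i=\pm1$. Let $n'$ be the count excluding any one agent. Both $n'$ and $n'+1$ are within $1$ of $n$. For these $i$, Chebyshev's inequality gives
$$P\,\mathbb E[\Lambda_i(n'+1)-\Lambda_i(n')]=s_i+O(1/k).$$
For every $i$, the left side has absolute value at most $1$.

Consider an active agent of type $(i,b,t)$. Her value function $V$ is bounded by $1$. So at every non-absorbing state, good or not,
$$V(u,i')=\tfrac b2\,X_{u,i}\,\mathbf 1\{i'=i\}+O(\kappa).$$
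At our good pair, her advantage of action $1$ over action $0$ is
$$\Delta=-\frac{\theta t}{2k}+O\Big(\frac1J\Big)+\theta\sum_{i'=1}^kP\,\mathbb E[\Lambda_{i'}(n'+1)-\Lambda_{i'}(n')]\;\mathbb E_uV(u,i').$$
The term $O(1/J)$ is her effect on $g_w(2n/J)$. We have $k\kappa=1/k$, and $1/J\le\theta/k$ for $N\ge N_0$. So unless $i$ is the exceptional index,
$$\Delta=\frac\theta2\Big(bs_iY_i-\frac tk+O\Big(\frac1k\Big)\Big).$$

For all but an $O(1/k)$ fraction of the active agents, $\Delta$ therefore has the sign of $bs_iY_i-t/k$ and magnitude at least $\theta/k$. By the regret bound, the expected number of these agents who take the worse action is at most $J/k$.

For each non-exceptional $i$, the fraction of pairs $(b,t)$ with $bs_iY_i>t/k$ is $Y_i/2+O(1/k)$. This does not depend on the sign $s_i$. It follows that
$$\mathbb E[2n/J]=Y+O(1/k).$$
The standard deviation of $2n/J$ is at most $\sqrt{8/J}\le1/k$. Hence $\mathbb E\,g_w(2n/J)=g_w(Y)+O(1/k)$ at every good pair.

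**Conclusion.** Call $w$ *good* if, for uniform $h$ and a random signal, the pair is bad with probability at most $1/k$. For good $w$ we have $X_w=g_w(Y)+O(1/k)$. Fix $k$ large enough that this implies (7).

If the policy is an equilibrium from every initial state, then (8) holds at each state. For small $c$, all variables are good and all gates are satisfied.

Otherwise, let $\mu$ be uniform on the non-absorbing states. By (8) and Markov's inequality, only an $O_k(c)$ fraction of the variables are bad. There are at most twice as many variables as gates. So for small $c$, at most a $\beta$ fraction of the gates are violated.

The game and the decoding are computable in polynomial time. $\square$

## C. Proof of Corollary 1

Here implicit constants may depend on $D$, and sampled rewards lie in $[0,1]$. Put $\xi=\varepsilon/(1+L)$.

**Rewards.** Choose $O(\xi^{-D})$ histograms of $N$ agents with two properties. Each gives every action a frequency of at least $\xi/(2D)$, and every mean action is within $O(\xi)$ of one of their mean actions. This is possible because $N$ is large compared with $D/\xi$.

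For each state and each chosen histogram, repeatedly assign its actions to the agents by a uniform random permutation. Each agent receives each action with probability at least $\xi/(2D)$, and her own action determines $\bar a^j$. By Hoeffding's inequality and a union bound, $O(\xi^{-1}\varepsilon^{-2}\log(NS/(\xi\zeta)))$ repetitions estimate all these rewards within $\varepsilon$, with probability at least $1-\zeta/2$. The Lipschitz condition then gives $O(\varepsilon)$-accurate estimates of all rewards.

Run the search of Lemma 3 on these estimates with tolerance $O(\varepsilon)$. It succeeds, because the pure $\varepsilon$-equilibrium of the true one-shot game passes the test. Its output $x(s)$ is a true $O(\varepsilon)$-equilibrium, and the tests $f^j$ are known within $O(\varepsilon)$.

**Transitions.** Every policy or intrusion considered by Stabilize departs from the pure profile $x(s)$ for at most $M+1$ agents. So at most $(2M+3)^D$ histograms can occur in each state, a number independent of $N$.

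Estimate the corresponding transition laws within $\varepsilon/H$ in total variation. With probability at least $1-\zeta/2$, it suffices to take $O\big((H/\varepsilon)^2(S+\log(SM/\zeta))\big)$ samples for each. By coupling, every relevant occupancy measure then changes by at most $\varepsilon$.

Run Stabilize on the estimated model. The two bounds in the proof of Theorem 2(b) hold in the true game, with an additional error of $O(\varepsilon)$. $\square$
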